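# Sharp Measurement Thresholds for Compressive Sensing with Prior Support Quality Information, Limited Feedback and Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao and Lau recover a signal with at most $\bar s$ nonzero chunks out of $K$ using a prior support $\mathcal T_0$, at least $s_c$ of whose indices are correct. We determine, including the leading constant, how many measurements guarantees of this kind require when the matrices are designed optimally. Only the receiver knows $\mathcal T_0$. It may feed back $B\ge0$ bits to select a matrix, and the guarantee must hold for every $\mathcal T_0$ of a given size. We assume that $\bar s=K^{\theta+o(1)}$ with $0<\theta<1$, and that the measurement count is of larger order than the number of nonzero coefficients per signal column. The restricted isometry property with a fixed constant $\delta$, on the supports used in their analysis, then takes
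$$(1+o(1))\,\frac{3\bar s+\min(0,\,2^{-B}|\mathcal T_0|-3s_c)}{E(\delta)}\,\ln\frac K{\bar s}$$
complex measurements. Here $E$ is explicit and $E(\delta)\sim\delta^2/2$ as $\delta\to0$. Gaussian matrices attain this count, and no other design improves it. Under average and peak power constraints and a known noise bound, we also find the exact threshold for arbitrary decoders, including those that must remain stable when $s_c$ is wrong.

## I. Introduction

Compressive sensing (CS) recovers a sparse vector from a small number of linear measurements. Uniform guarantees are usually derived from the restricted isometry property (RIP) [2]. When signals arrive in a sequence, the previous support is informative about the current one, and modified $\ell_1$ programs can exploit it [3], [4].

Rao and Lau [1] attach a quality parameter $s_c$ to the prior support $\mathcal T_0$. They show that a modified subspace pursuit (M-SP) is stable when the block-RIP constant of order
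$$s_2=3\bar s+\min(0,|\mathcal T_0|-3s_c)$$
is below $0.246$. With random pilots, a better prior therefore reduces a sufficient training length in massive MIMO. This leaves open what could be gained from better pilots, from a better decoder, or from telling the transmitter something about $\mathcal T_0$.

The classical converses for arbitrary matrices give the order $s\ln(K/s)$ for sparsity $s$ [5, Ch. 10–11], [6]. They cannot resolve the effect of $s_c$, which changes $s_2$ by a factor of at most three. Explicit constants are available for the Gaussian ensemble, both as bounds on RIP constants [7], [8] and as average-case thresholds [9]. To our knowledge, no earlier converse for arbitrary matrices matches the Gaussian leading constant, even without a prior. Side information at the decoder alone has been studied for discrete sources. There it can be useless to deterministic one-way codes [10], while a short reverse message can help greatly [11].

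Three difficulties have to be addressed.

- **A converse for every matrix.** We prove that every normalized matrix with a bounded upper RIP constant contracts and expands some sparse vectors as much as the Gaussian union bound allows. We construct these vectors by repeatedly tilting a distribution on the columns.
- **The value of feedback.** We show that $B$ bits replace $|\mathcal T_0|$ by $2^{-B}|\mathcal T_0|$ in the formula for $s_2$, and achieve nothing more to first order.
- **The price of model mismatch.** We characterize the pairs of error constants that one decoder can guarantee for a correct and an incorrect $s_c$.

Section II gives the model and the asymptotic regime assumed in all these results. Section III proves the converse for one matrix, and Section IV derives the threshold with feedback. Section V treats arbitrary decoders and model mismatch. Section VI applies the results to massive MIMO.

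*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. Limits are taken as $K\to\infty$. The symbol $\tilde O(\cdot)$ hides a fixed power of $\ln K$, and $K^{-\Omega(1)}$ denotes a quantity eventually bounded by $K^{-c}$ for some constant $c>0$. We write
$$I(\lambda)=\lambda-1-\ln\lambda,\qquad\lambda>0 .$$

## II. System Model

### A. Compressive Sensing Model

As in [1], the receiver observes
$$\mathbf Y=\Phi\mathbf X+\mathbf N,\qquad\Phi\in\mathbb C^{M\times Kd},\qquad\|\mathbf N\|_F\le\eta .$$
The signal $\mathbf X$ consists of $K$ chunks of size $d\times L$. Its support $\mathcal T$ is the set of nonzero chunks. The matrix $\Phi$ is *normalized* if $\operatorname{tr}(\Phi^H\Phi)=Kd$, which is the pilot power constraint of [1, Sec. VI].

For a set $\mathcal S$ of chunks, we say that $\Phi$ *has window $[\alpha,\beta]$ on $\mathcal S$* if
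$$\alpha\|\mathbf x\|^2\le\|\Phi\mathbf x\|^2\le\beta\|\mathbf x\|^2$$
for every $\mathbf x\in\mathbb C^{Kd}$ supported on $\mathcal S$. This is equivalent to the same inequalities for $L$-column signals in Frobenius norm. The block-RIP of order $n$ with constant $\delta$ is the window $[1-\delta,1+\delta]$ on all sets of size $n$.

### B. Prior Support Information and Feedback

Let $|\mathcal T_0|=n_0$, where $0\le s_c\le n_0\le\bar s$. The signals of quality $s_c$ form the set
$$\mathcal X(s_c)=\{\mathbf X:\ |\mathcal T|\le\bar s,\ |\mathcal T\setminus\mathcal T_0|\le\bar s-s_c\}.$$
This is the closure of the class $|\mathcal T|\le\bar s$, $|\mathcal T\cap\mathcal T_0|\ge s_c$ considered in [1]. For integers $0\le t\le n\le3\bar s$, define
$$\mathfrak S(\mathcal T_0;n,t)=\{\mathcal S:\ |\mathcal S|\le n,\ |\mathcal S\setminus\mathcal T_0|\le t\}.$$

**Definition 1 (Codebook).** A codebook is a list of $Q=2^B$ matrices of size $M\times Kd$, where $Q$ is any positive integer. It *meets the requirement $(n,t,\alpha,\beta)$* if, for every $\mathcal T_0$ of size $n_0$, one of its matrices has window $[\alpha,\beta]$ on all sets in $\mathfrak S(\mathcal T_0;n,t)$. The *effective order* of the requirement is
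$$j=\min\{n,\ t+n_0/Q\}.\tag{1}$$

**Remark 1 (Interpretation of Definition 1).** The receiver feeds back the index of a suitable matrix before the measurements are taken. The analysis of M-SP in [1] involves only columns indexed by a union of three admissible supports. It thus corresponds to $n=3\bar s$ and $t=3(\bar s-s_c)$. For $Q=1$ we then have $j=s_2$, and the requirement with window $[1-\delta,1+\delta]$ is precisely the block-RIP of order $s_2$.

We work in the regime
$$\bar s=K^{\theta+o(1)}\ \text{ for a fixed }\theta\in(0,1),\qquad\bar sd=o(j\ln K).\tag{2}$$
The second condition makes the trivial cost of $\bar sd$ measurements negligible. It implies $j=K^{\theta+o(1)}$, so that $\ln(K/j)\sim\ln(K/\bar s)$. Subject to (2), all integer parameters may vary with $K$.

> **Challenge 1:** Find the least $M$ for which some codebook meets a given requirement.

## III. A Converse for Arbitrary Measurement Matrices

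### A. Preliminaries

Let $j=K^{\theta+o(1)}$ be an integer, $\Lambda=\ln(K/j)$ and $m=\Theta(j\ln K)$. Consider a real matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]$ with $m$ rows such that, for a constant $\beta_0$,
$$\frac1K\sum_i\|\mathbf a_i\|^2=1,\qquad\|\mathbf A\mathbf x\|^2\le\beta_0\|\mathbf x\|^2\ \text{ whenever }\|\mathbf x\|_0\le j.\tag{3}$$

The columns need not be isotropic, so we first equalize their leverage. Put $\zeta=1/\ln K$ and
$$\Sigma=\frac1K\sum_i\mathbf a_i\mathbf a_i^T,\qquad\mathbf G=\Big(\Sigma+\frac\zeta m\mathbf I\Big)^{-1},\qquad\ell_i=\mathbf a_i^T\mathbf G\mathbf a_i+\zeta m,\qquad\bar\ell=\frac1K\sum_i\ell_i .$$
Column $i$ gives two *atoms* $\mathbf u=\pm\sqrt{\bar\ell/\ell_i}\,\mathbf a_i$. Each has scale $\rho(\mathbf u)=\bar\ell/\ell_i$ and probability $p(\mathbf u)=\ell_i/(2K\bar\ell)$. The $2K$ atoms are distinguished by their labels $(i,\pm)$. For real weights $w$ on the atoms, write
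$$\mu(w)=\sum_{\mathbf u}w(\mathbf u)\mathbf u,\qquad\mathbf S(w)=\sum_{\mathbf u}w(\mathbf u)\mathbf u\mathbf u^T .$$

We have $\|\mathbf G\|\le m/\zeta$, $\zeta m\le\ell_i\le\beta_0m/\zeta+\zeta m$ and $\bar\ell=\operatorname{tr}(\mathbf G\Sigma)+\zeta m\le(1+\zeta)m$. Therefore
$$\begin{gathered}\mu(p)=\mathbf 0,\qquad\mathbf S(p)=\Sigma,\qquad\sum_{\mathbf u}p(\mathbf u)\rho(\mathbf u)=1,\\ \mathbf u^T\mathbf G\Sigma\mathbf G\mathbf u\le\mathbf u^T\mathbf G\mathbf u\le(1+\zeta)m,\\ \|\mathbf G\|=\tilde O(j),\qquad\rho(\mathbf u),\ \|\mathbf u\|=\tilde O(1),\qquad\|p\|_\infty=\tilde O(1/K).\end{gathered}\tag{4}$$

**Lemma 1 (Weighted Sums of Atoms).** For all real weights $w$ and all unit vectors $\mathbf z$,
$$\|\mu(w)\|=\tilde O\big(j^{-1/2}\|w\|_1+j^{1/2}\|w\|_\infty\big),\tag{5}$$
$$\|\mathbf S(w)\|=\tilde O\big(j^{-1}\|w\|_1+\|w\|_\infty\big),\tag{6}$$
$$\sum_{\mathbf u}|w(\mathbf u)|\,|\langle\mathbf u,\mathbf z\rangle|^3=\tilde O\big(j^{-3/2}\|w\|_1+\|w\|_\infty\big).\tag{7}$$

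*Proof:* See Appendix A. ∎

**Definition 2 (Regular Distribution).** For $c>0$, a probability distribution $\nu$ on the atoms is *$c$-regular* if
$$\|\nu\|_\infty\le\frac{K^{-c}}j,\qquad\|\mathbf S(\nu)-\Sigma\|_*\le K^{-c},\qquad\Big|\sum_{\mathbf u}\nu(\mathbf u)\rho(\mathbf u)-1\Big|\le K^{-c}.$$

By (4), $p$ is $c$-regular for every $c<1-\theta$ once $K$ is large.

### B. Sparse Vectors with Extreme Gain

The next lemma shows that a regular distribution can have its mean close to a prescribed combination of earlier sampling errors.

**Lemma 2 (Tilting Property).** Fix $c>0$ and $\epsilon\in(0,1)$. Let $\mathbf u_1,\dots,\mathbf u_D$, with $D\le j$, be random atoms. Suppose that the conditional law $\nu_l$ of $\mathbf u_l$ given the earlier atoms is always $c$-regular, and put $\xi_l=\mathbf u_l-\mu(\nu_l)$. Let $b_1,\dots,b_D$ be deterministic, with
$$\max_l|b_l|=O(1/j),\qquad\frac m2\sum_lb_l^2\le(1-\epsilon)\Lambda.\tag{8}$$
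Then there are a constant $c'>0$ and a $c'$-regular distribution $\nu$, determined by $\mathbf u_1,\dots,\mathbf u_D$, such that
$$\sqrt j\,\Big\|\mu(\nu)-\sum_lb_l\xi_l\Big\|\longrightarrow0\quad\text{in probability.}$$

*Proof:* See Appendix B. ∎

**Theorem 1 (Converse for One Matrix).** Fix $\theta\in(0,1)$ and $0<\alpha<1<\beta$. Let $j=K^{\theta+o(1)}$ be an integer and let $d\ge1$ be arbitrary. Suppose that $\Phi\in\mathbb C^{M\times Kd}$ is normalized and that $\|\Phi\mathbf x\|^2\le\beta\|\mathbf x\|^2$ for all $\mathbf x$ with at most $j$ nonzero chunks.

(i) Then $M\,I(\beta)\ge(1-o(1))\,j\ln(K/j)$.

(ii) If also $\|\Phi\mathbf x\|^2\ge\alpha\|\mathbf x\|^2$ for all these $\mathbf x$, then $M\,I(\alpha)\ge(1-o(1))\,j\ln(K/j)$.

*Proof:* See Appendix C. ∎

**Remark 2 (Interpretation of Theorem 1).** Shifting the mean of $\mathcal N(\mathbf 0,\mathbf I/m)$ by $\mu$ costs $\frac m2\|\mu\|^2$ nats. Concentrating a distribution from $K$ columns onto somewhat more than $j$ columns supplies nearly $\Lambda$ nats. Lemma 2 shows that this exchange is possible for every matrix satisfying (3). Theorem 1 follows by choosing the amplitudes of a sparse vector so that almost every selected column spends nearly this whole budget.

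The tilts are a discrete form of Eldan's stochastic localization [13], [15], and we control their second moments through third moments, as in [13], [14]. Here the process is driven by previously sampled columns. Sequential column selection with varying amplitudes also appears in sparse regression codes with Gaussian dictionaries [16].

## IV. Exact Number of Measurements with Limited Feedback

**Theorem 2 (Measurement Threshold).** Fix $0<\alpha<1<\beta$ and assume (2). The least $M$ for which a codebook of $Q$ normalized matrices meets $(n,t,\alpha,\beta)$ is
$$(1+o(1))\,\frac{j\ln(K/\bar s)}{\min\{I(\alpha),I(\beta)\}},\tag{9}$$
with $j$ given by (1). A fixed number of requirements, each satisfying (2), can be met by the same selected matrix with the largest of their counts (9).

*Proof:* See Appendix D. ∎

Achievability uses Gaussian matrices and the union bound familiar from perfect hashing [12]. To pass to the RIP, where the scale of each matrix is free, define
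$$E(\delta)=I\Big(\frac{\operatorname{artanh}\delta}{\delta}\Big)-\frac12\ln(1-\delta^2).$$

**Corollary 1 (Cost of the RIP Hypothesis).** Fix $\delta\in(0,1)$ and assume (2). The least $M$ for which a codebook of $Q$ arbitrary matrices meets $(n,t,1-\delta,1+\delta)$ is
$$(1+o(1))\,\frac{j\ln(K/\bar s)}{E(\delta)} .$$
For the requirement of M-SP,
$$j=3\bar s+\min(0,\ 2^{-B}|\mathcal T_0|-3s_c).$$

*Proof:* See Appendix D. ∎

**Remark 3 (Interpretation of Corollary 1).**

- **Pilot design.** Without feedback, the hypothesis of [1, Thm. 1] costs $(1+o(1))\,s_2\ln(K/\bar s)/E(0.246)$ measurements, where $1/E(0.246)\approx31.82$. No matrix design lowers this constant. The saving due to the prior is asymptotically exactly the ratio $s_2/(3\bar s)$.
- **Ordinary RIP.** The case $n_0=0$, $t=n$ shows that suitably scaled Gaussian matrices have asymptotically optimal RIP constants among all matrices in regime (2).
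- **Dependence on $\delta$.** Since $E(\delta)\sim\delta^2/2$, the term $\delta^{-1}s_2\log K$ in the count quoted in [1, Sec. IV-B] cannot hold with an implied constant independent of $\delta$.

## V. Arbitrary Decoders and Robustness to Model Mismatch

We now drop the RIP hypothesis and ask directly for an error bound. The announced quality is $s_c$, but the true quality may be as low as $s_c'\le s_c$. Taking $s_c'=0$ covers every $\bar s$-chunk-sparse signal, as the conservative M-SP of [1] does.

**Definition 3 (Stable Scheme).** A scheme consists of a codebook of normalized matrices, a rule that selects $\Phi$ from $\mathcal T_0$, and a decoder that knows $\Phi$, $\mathcal T_0$ and $\eta>0$. It is *$(C,C')$-stable with peak gain $\beta$* if the following hold for every $\mathcal T_0$ of size $n_0$ and every $\|\mathbf N\|_F\le\eta$:

1. $\|\hat{\mathbf X}-\mathbf X\|_F\le C\eta$ for all $\mathbf X\in\mathcal X(s_c)$.
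2. $\|\hat{\mathbf X}-\mathbf X\|_F\le C'\eta$ for all $\mathbf X\in\mathcal X(s_c')$.
3. $\|\Phi\mathbf X\|_F^2\le\beta\|\mathbf X\|_F^2$ for all $\mathbf X\in\mathcal X(s_c')$.

> **Challenge 2:** Find the least $M$ for which a $(C,C')$-stable scheme exists.

The usual triangle inequality argument loses a constant factor in the error bound. The following weighted version of Kirszbraun's argument [17] loses nothing.

**Lemma 3 (Existence of a Decoder).** Put $\mathcal X_1=\mathcal X(s_c)$, $\mathcal X_2=\mathcal X(s_c')$, $C_1=C$ and $C_2=C'$. For given $\Phi$ and $\mathcal T_0$, a decoder satisfying conditions 1 and 2 exists if and only if
$$\|\mathbf X-\mathbf X'\|_F\le\frac{C_a+C_b}2\,\|\Phi(\mathbf X-\mathbf X')\|_F\tag{10}$$
for all $a,b\in\{1,2\}$, $\mathbf X\in\mathcal X_a$ and $\mathbf X'\in\mathcal X_b$.

*Proof:* See Appendix E. ∎

Define
$$h(C)=I(C^{-2})=2\ln C-1+C^{-2},\qquad j(\sigma)=2\bar s+\min(0,\ 2^{-B}|\mathcal T_0|-\sigma).$$

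**Theorem 3 (Threshold for Stable Recovery).** Fix $1<C\le C'$ and any $\beta>1$ with $I(\beta)\ge h(C')$. Assume (2) with $j=j(2s_c)$. The least $M$ for which a $(C,C')$-stable scheme with peak gain $\beta$ exists is
$$M^*=(1+o(1))\ln\frac K{\bar s}\cdot\max\left\{\frac{j(2s_c)}{h(C)},\ \frac{j(s_c+s_c')}{h\big(\frac{C+C'}2\big)},\ \frac{j(2s_c')}{h(C')}\right\}.\tag{11}$$

*Proof:* See Appendix F. ∎

With $s_c'=s_c$ and $C'=C$, the three terms coincide and give the limit for a reliable quality parameter. In general, the first and third terms are what a receiver would need if it were told which quality applies. The middle term is the cost of not being told.

**Corollary 2 (Price of Mismatch).** In Theorem 3, suppose that $C<C'$ and that the ratio of the first and third terms in (11) tends to one. Let $M_0=j(2s_c)\ln(K/\bar s)/h(C)$.

(i) If $C'\le\sqrt3$, then
$$\liminf\frac{M^*}{M_0}\ \ge\ \frac{h(C)+h(C')}{2h\big(\frac{C+C'}2\big)}\ >\ 1 .$$

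(ii) If $C\ge\sqrt3$ and $2^{-B}|\mathcal T_0|\le2s_c'$, then $M^*/M_0\to1$.

*Proof:* The function $j(\sigma)$ is concave, so $2j(s_c+s_c')\ge j(2s_c)+j(2s_c')$. Equality holds when $2^{-B}|\mathcal T_0|\le2s_c'$. Since $h''(C)=2(3-C^2)/C^4$, the function $h$ is strictly convex on $(1,\sqrt3]$ and concave on $[\sqrt3,\infty)$. Both claims now follow from (11). ∎

**Remark 4 (Interpretation of Corollary 2).** When the error targets are tight, as in (i), reliable quality information saves a fixed fraction of the measurements, whatever the algorithm. When they are loose, as in (ii), robustness is free to first order.

## VI. Application to Sparse Channel Estimation in Massive MIMO

In the angular-domain model of [1, Sec. VI], $d=1$, $K$ and $L$ are the numbers of base station and user antennas, and $M$ is the pilot length. The previous support is estimated by the user, while the pilots are sent by the base station.

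Take $|\mathcal T_0|=\bar s$, and suppose that at most $k=\bar s-s_c\le\bar s/2$ paths are new. Under the assumptions of Theorem 3, error constant $C$ requires
$$(1+o(1))\,\frac{(2k+2^{-B}\bar s)\ln(K/\bar s)}{h(C)}$$
pilots. Without feedback, even a perfect prior can at most halve the training length. For $k>0$, the length is asymptotically within a factor $1+\epsilon$ of its value under unlimited feedback once $2^B\ge\bar s/(2k\epsilon)$.

**Table I.** Limiting pilot length in units of $\bar s\ln(K/\bar s)$, for $s_c=0.95\bar s$.

| | No prior | $B=0$ | $B=1$ | $B=2$ | $B=4$ | $B\to\infty$ |
|---|---|---|---|---|---|---|
| RIP hypothesis of M-SP, $\delta=0.246$ | 95.5 | 36.6 | 20.7 | 12.7 | 6.76 | 4.77 |
| Best decoder, $C=2$ | 3.14 | 1.73 | 0.943 | 0.550 | 0.255 | 0.157 |

These thresholds concern guarantees that hold for every prior, signal and bounded noise, as in [1, Thm. 1]. They are not lower bounds on average performance over random channels.

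## VII. Conclusions and Future Works

In regime (2), we have found the exact first-order cost of the RIP hypothesis of [1] for any amount of feedback. Under average and peak power constraints, we have done the same for stable recovery with a correct or an incorrect quality parameter. Gaussian codebooks are optimal in each case.

We have not determined the constants when $\bar sd$ is comparable to $j\ln K$, or when the peak gain is unrestricted. We also do not claim that the matrix selection rule or the decoder of Lemma 3 can be computed efficiently.

## Appendix

### A. Proof of Lemma 1

Any $j$ atoms involve at most $j$ columns, each at most twice. By (3), their squared inner products with $\mathbf z$ sum to at most $\Gamma=2\beta_0\max\rho=\tilde O(1)$.

Let $\mathcal J$ consist of the $j$ atoms with the largest $|\langle\mathbf u,\mathbf z\rangle|$. Every other atom has $|\langle\mathbf u,\mathbf z\rangle|\le\sqrt{\Gamma/j}$. Hence the atoms outside $\mathcal J$ contribute at most $\|w\|_1(\Gamma/j)^{q/2}$ to $\sum|w(\mathbf u)||\langle\mathbf u,\mathbf z\rangle|^q$. The atoms in $\mathcal J$ contribute at most $\|w\|_\infty\sqrt{j\Gamma}$ for $q=1$, and at most $\|w\|_\infty\Gamma^{q/2}$ for $q=2,3$. The cases $q=1,2,3$ give (5), (6) and (7). ∎

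### B. Proof of Lemma 2

Let $\mathbb E_l$ denote expectation given $\mathbf u_1,\dots,\mathbf u_{l-1}$, and put $\mathbf V_l=\mathbb E_l[\xi_l\xi_l^T]$. By regularity, (4) and (6),
$$\mathbb E_l\xi_l=\mathbf 0,\quad\|\xi_l\|=\tilde O(1),\quad\mathbf V_l\preceq\mathbf S(\nu_l),\quad\|\mathbf V_l\|,\|\Sigma\|=\tilde O(1/j),\quad\|\mathbf G\mathbf V_l\mathbf G\|=\tilde O(j).\tag{12}$$

**Step 1 (Construction).** Set $\omega=K^{-1}e^{(1-\epsilon/2)\Lambda}$. Then $j\omega=e^{-\epsilon\Lambda/2}=K^{-\Omega(1)}$, and $\|p\|_\infty\le\omega$ for large $K$.

Start from $w_0=p$. At step $l$, let $\chi_l$ be the indicator of $\|w_{l-1}\|_1\le2$, and put
$$\Delta_l(\mathbf u)=\chi_lb_l\langle\mathbf u,\mathbf G\xi_l\rangle,\qquad\tilde w_l(\mathbf u)=w_{l-1}(\mathbf u)\big(1+\Delta_l(\mathbf u)\big).$$
Set $w_l(\mathbf u)=\tilde w_l(\mathbf u)$, except in the following two cases, where the atom is deleted by setting $w_l(\mathbf u)=0$:

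- (D1) $|\Delta_l(\mathbf u)|>\zeta$.
- (D2) $|\Delta_l(\mathbf u)|\le\zeta$ and $\tilde w_l(\mathbf u)>\omega$.

All weights stay in $[0,\omega]$, and a deleted atom keeps weight zero. If some $\chi_l=0$, the weights never change again. With $w^{\rm del}=\sum_l(\tilde w_l-w_l)$, we have
$$w_D=p+\sum_lw_{l-1}\Delta_l-w^{\rm del}.\tag{13}$$
The same identity holds at each earlier time, with $w^{\rm del}$ restricted to the atoms deleted so far.

**Step 2 (Little weight is deleted).** We show that
$$\|w^{\rm del}\|_\infty=\tilde O(\omega),\qquad\mathbb E\|w^{\rm del}\|_1=K^{-\Omega(1)}.\tag{14}$$

Since $\|b_l\mathbf G\xi_l\|=\tilde O(1)$, the values $\Delta_l(\mathbf u)^2$ over any $j$ atoms sum to $\tilde O(1)$, as in Appendix A. This gives the first part of (14). It also shows that only $\tilde O(1)$ atoms satisfy (D1) at each step. Their total contribution to $\|w^{\rm del}\|_1$ is thus $\tilde O(j\omega)$.

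Let $\varphi_l$ be the sum of $\tilde w_l$ over the atoms satisfying (D2). Put
$$c_1=\min\{c,\ \epsilon(1-\theta)/2\},\qquad\gamma=\min\{\epsilon/4,\ c_1/2\},\qquad\gamma'=\frac{\gamma(1+\gamma)}{2(1-\zeta)},$$
and define the potential
$$\Psi_l=\omega^{-\gamma}\sum_{\mathbf u}w_l(\mathbf u)^{1+\gamma}.$$

For $|x|\le\zeta$, Taylor's formula gives $(1+x)^{1+\gamma}\le1+(1+\gamma)x+\gamma'x^2$. An atom satisfying (D2) has $\tilde w_l\le\omega^{-\gamma}\tilde w_l^{1+\gamma}$. Consequently,
$$\Psi_l+\varphi_l\le\omega^{-\gamma}\sum_{\mathbf u}w_{l-1}(\mathbf u)^{1+\gamma}\big[1+(1+\gamma)\Delta_l(\mathbf u)+\gamma'\Delta_l(\mathbf u)^2\big]+\tilde O(\omega).\tag{15}$$
The last term accounts for the atoms satisfying (D1), each of which contributes at least $-2\omega|\Delta_l(\mathbf u)|$ to the sum.

We have $\mathbb E_l\Delta_l(\mathbf u)=0$. With $\mathbf F_l=\mathbf G(\mathbf S(\nu_l)-\Sigma)\mathbf G$, equations (4) and (12) give
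$$\mathbb E_l\Delta_l(\mathbf u)^2\le\chi_lb_l^2\big[(1+\zeta)m+|\mathbf u^T\mathbf F_l\mathbf u|\big].$$
Diagonalizing $\mathbf F_l$ and using (6),
$$\chi_l\sum_{\mathbf u}w_{l-1}(\mathbf u)|\mathbf u^T\mathbf F_l\mathbf u|\le\chi_l\|\mathbf S(w_{l-1})\|\,\|\mathbf F_l\|_*=\tilde O(jK^{-c}).$$
Since $\omega^{-\gamma}w_{l-1}^{1+\gamma}\le w_{l-1}$, taking the conditional expectation of (15) yields
$$\mathbb E_l[\Psi_l+\varphi_l]\le\big(1+\gamma'(1+\zeta)mb_l^2\big)\Psi_{l-1}+K^{-c_1+o(1)}/j .$$

We iterate this over the $D\le j$ steps. We use (8), the inequality $(1+\gamma)(1-\epsilon)\le1-3\epsilon/4$, and $\Psi_0\le(\|p\|_\infty/\omega)^\gamma$. The result is
$$\mathbb E\sum_l\varphi_l\le K^{o(1)}e^{\gamma(1-3\epsilon/4)\Lambda}\Big(e^{-\gamma(1-\epsilon/2)\Lambda}+K^{-c_1}\Big)\le K^{o(1)}\big(e^{-\gamma\epsilon\Lambda/4}+K^{-c_1/2}\big).$$
This proves (14).

**Step 3 (Regularity).** Let $f$ be either the constant $1$ or the scale $\rho$. The martingale part of $\sum_{\mathbf u}f(\mathbf u)w_l(\mathbf u)$ in (13) has increments
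$$\chi_lb_l\langle\mu(fw_{l-1}),\mathbf G\xi_l\rangle .$$
By (5) and (12), each has conditional variance $\tilde O(j^{-2})$. Together with (4) and (14), this gives
$$\mathbb E\Big|\sum_{\mathbf u}f(\mathbf u)w_D(\mathbf u)-1\Big|=K^{-\Omega(1)}.\tag{16}$$
If some $\chi_l$ vanishes, then $\|w_D\|_1>2$. Hence all $\chi_l$ equal one with probability $1-o(1)$.

The martingale part of $\mathbf S(w_l)$ has increments $\mathbf W_l=\mathbf S(w_{l-1}\Delta_l)$, and
$$\mathbb E_l\|\mathbf W_l\|_F^2=\chi_lb_l^2\sum_{\mathbf u,\mathbf u'}w_{l-1}(\mathbf u)w_{l-1}(\mathbf u')\,\langle\mathbf u,\mathbf u'\rangle^2\,\langle\mathbf u',\mathbf G\mathbf V_l\mathbf G\mathbf u\rangle .$$
For fixed $\mathbf u$, apply Hölder's inequality with exponents $3/2$ and $3$ to the sum over $\mathbf u'$. By (7) and (12),
$$\mathbb E_l\|\mathbf W_l\|_F^2=\tilde O\big(j^{-1}(j^{-3/2}+\omega)\big).$$
Martingale increments are orthogonal, and $\|\cdot\|_*^2\le m\|\cdot\|_F^2$. Every partial sum of the $\mathbf W_l$ therefore has expected squared nuclear norm $\tilde O(j^{-1/2}+j\omega)$. The deleted atoms contribute at most $\tilde O(\|w^{\rm del}\|_1)$ in nuclear norm. Thus
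$$\max_{l\le D}\ \mathbb E\|\mathbf S(w_l)-\Sigma\|_*=K^{-\Omega(1)}.\tag{17}$$

By (16), (17), the bound $w_D\le\omega$ and Markov's inequality, there is $c'\in(0,1-\theta)$ such that $w_D/\|w_D\|_1$ is $c'$-regular with probability $1-o(1)$. Let $\nu=w_D/\|w_D\|_1$ on this event, and $\nu=p$ otherwise.

**Step 4 (The mean).** Since $\Sigma\mathbf G=\mathbf I-\frac\zeta m\mathbf G$, identity (13) gives
$$\mu(w_D)=\sum_l\chi_lb_l\xi_l-\sum_l\chi_lb_l\frac\zeta m\mathbf G\xi_l+\sum_l\chi_lb_l\big(\mathbf S(w_{l-1})-\Sigma\big)\mathbf G\xi_l-\mu(w^{\rm del}).$$
The first sum equals $\sum_lb_l\xi_l$ with probability $1-o(1)$. We bound the other three terms, using $\sum_lb_l^2=O(1/j)$.

The second sum is a martingale. Because $\|\zeta\mathbf G/m\|\le1$ and $\operatorname{tr}(\mathbf G\Sigma\mathbf G)\le\operatorname{tr}\mathbf G\le m^2/\zeta$,
$$\mathbb E_l\Big\|\frac\zeta m\mathbf G\xi_l\Big\|^2\le\zeta+K^{-c}.$$
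Its expected squared norm is therefore $o(1/j)$.

The third sum is also a martingale. By (6), (12) and $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$,
$$\chi_l\,\mathbb E_l\big\|(\mathbf S(w_{l-1})-\Sigma)\mathbf G\xi_l\big\|^2\le\tilde O(j)\,\chi_l\|\mathbf S(w_{l-1})-\Sigma\|_F^2\le\tilde O(1)\,\|\mathbf S(w_{l-1})-\Sigma\|_* .$$
By (17), its expected squared norm is $K^{-\Omega(1)}/j$.

For the last term, (5) and (14) give $\mathbb E\|\mu(w^{\rm del})\|=K^{-\Omega(1)}/\sqrt j$.

Finally, by (5) and (16), normalizing $w_D$ changes its mean by $K^{-\Omega(1)}/\sqrt j$ with probability $1-o(1)$. This proves the lemma. ∎

### C. Proof of Theorem 1

Let $\lambda_0=\beta$ in case (i) and $\lambda_0=\alpha$ in case (ii). Call a positive number *beyond* $\lambda_0$ if it exceeds $\beta$ in case (i), or is below $\alpha$ in case (ii). Suppose that, for some $\epsilon_0\in(0,1)$ and infinitely many $K$,
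$$M\,I(\lambda_0)\le(1-\epsilon_0)j\Lambda .$$
We derive a contradiction along these $K$.

**Step 1 (Reduction to a real matrix).** Keep the column in one fixed position of each chunk, and let $\tau$ be the mean squared norm of these $K$ columns. The average of $\tau$ over the $d$ positions is one. Choose the position so that $\tau\ge1$ in case (i), and $\tau\le1$ in case (ii). In case (ii) we also have $\tau\ge\alpha$.

Divide the columns by $\sqrt\tau$ and stack their real and imaginary parts. Append zero rows to reach
$$m=\lfloor2(1-\epsilon_0)j\Lambda/I(\lambda_0)\rfloor\ge2M$$
rows. The resulting matrix $\mathbf A$ satisfies (3) with $\beta_0=\beta/\alpha$. No nonzero real $j$-sparse vector has $\|\mathbf A\mathbf x\|^2/\|\mathbf x\|^2$ beyond $\lambda_0$.

**Step 2 (Choice of constants).** Choose $\lambda$ beyond $\lambda_0$ with $(1-\epsilon_0)I(\lambda)<I(\lambda_0)$. For an integer $R$, set $f_r=1+(\lambda-1)r/R$ and $y_0=0$. For $1\le r\le R$, put
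$$g_r=\frac{f_r}{f_{r-1}}-1=\frac{\lambda-1}{Rf_{r-1}},\qquad y_r=(1+g_r)^2y_{r-1}+\frac1R,\qquad J_r=Rg_r^2y_{r-1}.$$
Solving the recursion and comparing with an integral gives, uniformly in $r$,
$$y_r=\frac{f_r^2}R\sum_{r'=1}^rf_{r'}^{-2}=\frac rR\,f_r+O(1/R).$$
Hence, as $R\to\infty$,
$$y_R\to\lambda,\qquad\sum_rJ_r\to(\lambda-1)^2\int_0^1\frac{x\,dx}{1+(\lambda-1)x}=I(\lambda).$$

Fix $R$ so large that $y_R$ is beyond $\lambda_0$ and $(1-\epsilon_0)\sum_rJ_r<I(\lambda_0)$. Choose constants $\pi_r>(1-\epsilon_0)J_r/I(\lambda_0)$ with $\sum_r\pi_r<1$, and let $D_r=\lceil\pi_rj\rceil$. Then $\sum_rD_r\le j$ for large $K$, and there is $\epsilon\in(0,1)$ such that
$$\frac m2\,\frac{J_r}{D_r}\le(1-\epsilon)\Lambda\quad\text{for all }r.\tag{18}$$

**Step 3 (Sampling).** We draw atoms in $R$ stages. Stage $r$ consists of $D_r$ conditionally independent draws from a regular distribution $\nu^{(r)}$ determined by the earlier stages. For a draw $l$ in stage $r$, put
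$$\xi_l=\mathbf u_l-\mu(\nu^{(r)}),\qquad\kappa_l=(RD_r)^{-1/2}.$$
Define
$$\mathbf v_0=\mathbf 0,\qquad\mathbf v_r=(1+g_r)\mathbf v_{r-1}+\sum_{l\in\text{stage }r}\kappa_l\xi_l .$$
Thus $\mathbf v_r$ is a combination of the $\xi_l$ with deterministic coefficients of size $O(j^{-1/2})$, whose squares sum to $y_r$.

Take $\nu^{(1)}=p$. For $r\ge2$, the vector $g_r\sqrt{R/D_r}\,\mathbf v_{r-1}$ has coefficients of size $O(1/j)$, whose squares sum to $J_r/D_r$. By (18), Lemma 2 supplies a regular $\nu^{(r)}$ with
$$\big\|\sqrt{D_r/R}\;\mu(\nu^{(r)})-g_r\mathbf v_{r-1}\big\|\to0\quad\text{in probability.}$$
As $R$ is fixed, all the $\nu^{(r)}$ are $c$-regular for a single $c>0$. Summing over the stages gives
$$\Big\|\sum_l\kappa_l\mathbf u_l-\mathbf v_R\Big\|\to0\quad\text{in probability.}\tag{19}$$

**Step 4 (The sparse vector).** Let $(i_l,\sigma_l)$ be the label of $\mathbf u_l$, and let $\mathbf e_i$ be the coordinate vectors. The vector
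$$\mathbf x=\sum_l\kappa_l\sigma_l\sqrt{\rho(\mathbf u_l)}\;\mathbf e_{i_l}$$
is $j$-sparse and satisfies $\mathbf A\mathbf x=\sum_l\kappa_l\mathbf u_l$.

We first compute $\|\mathbf x\|^2$. Since $\sum_l\kappa_l^2=1$, regularity shows that $\sum_l\kappa_l^2\rho(\mathbf u_l)$ is $1+o(1)$ plus a martingale of variance $\tilde O(1/j)$. Two given draws use the same column with probability at most $2K^{-c}/j$. The cross terms in $\|\mathbf x\|^2$ therefore have expected absolute sum $\tilde O(K^{-c})$. Hence $\|\mathbf x\|^2\to1$ in probability.

Next write $\mathbf v_R=\sum_lz_l\xi_l$, where $z_l=O(j^{-1/2})$ and $\sum_lz_l^2=y_R$. Then
$$\|\mathbf v_R\|^2=\sum_lz_l^2\|\xi_l\|^2+2\sum_lz_l\Big\langle\xi_l,\sum_{l'<l}z_{l'}\xi_{l'}\Big\rangle .$$
By regularity and (5), a draw in stage $r$ satisfies
$$\mathbb E_l\|\xi_l\|^2=\operatorname{tr}\mathbf S(\nu^{(r)})-\|\mu(\nu^{(r)})\|^2=1+o(1).$$
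So the first sum is $y_R+o(1)$ plus a martingale of variance $\tilde O(1/j)$. The second sum is a martingale of variance $\tilde O(1/j)$, because $\|\mathbf V_l\|=\tilde O(1/j)$.

With (19), we conclude that $\|\mathbf A\mathbf x\|^2/\|\mathbf x\|^2\to y_R$ in probability. Since $y_R$ is beyond $\lambda_0$, this contradicts Step 1. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Converse.* Suppose that every matrix $\Phi_q$ in the codebook violates the window on some set $\mathcal S_q$ of size at most
$$\lfloor j\rfloor=\min\{n,\ t+\lfloor n_0/Q\rfloor\}.$$
Take $\max(0,|\mathcal S_q|-t)\le n_0/Q$ indices from each $\mathcal S_q$, and extend their union to a set $\mathcal T_0$ of size $n_0$. Every $\mathcal S_q$ then belongs to $\mathfrak S(\mathcal T_0;n,t)$, so the codebook fails for this prior.

A codebook that meets the requirement thus contains a matrix with the required window on all sets of size $\lfloor j\rfloor$. Theorem 1 gives the lower bound (9).

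*Achievability.* Consider requirements $(n_i,t_i,\alpha_i,\beta_i)$ with effective orders $j_i$, and put $I_i=\min\{I(\alpha_i),I(\beta_i)\}$. For a fixed $\epsilon>0$, take
$$M=\Big\lceil(1+\epsilon)\max_i\frac{j_i\ln(K/\bar s)}{I_i}\Big\rceil .$$
Let $\tilde\Phi$ have independent $\mathcal{CN}(0,1/M)$ entries, and let $\Phi$ be its normalized multiple.

For a unit vector $\mathbf x$, the variable $M\|\tilde\Phi\mathbf x\|^2$ has a Gamma distribution with shape $M$. By Chernoff's bound, $\|\tilde\Phi\mathbf x\|^2$ exceeds $\lambda>1$, or falls below $\lambda<1$, with probability at most $e^{-MI(\lambda)}$.

Fix a set $\mathcal S$ of at most $4\bar s$ chunks and a small $\vartheta>0$. The unit sphere on $\mathcal S$ has a $\vartheta$-net of size at most $(3/\vartheta)^{8\bar sd}=e^{o(M)}$, by (2). If $\|\tilde\Phi\mathbf x\|^2\in[\alpha',\beta']$ on the net, then all singular values on $\mathcal S$ lie between
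$$\sqrt{\alpha'}-\frac{\vartheta\sqrt{\beta'}}{1-\vartheta}\qquad\text{and}\qquad\frac{\sqrt{\beta'}}{1-\vartheta}.$$
The normalizing factor leaves $[1-\vartheta,1+\vartheta]$ with probability $e^{-\Omega(MK)}$. Taking $[\alpha',\beta']$ slightly inside $[\alpha_i,\beta_i]$, and $\vartheta$ small, we obtain
$$\Pr\{\Phi\text{ violates }[\alpha_i,\beta_i]\text{ on }\mathcal S\}\le e^{-M(I_i-o(1))}.\tag{20}$$

Let $\mathcal E$ be the event that, for each $i$ with $j_i=n_i$, the window $[\alpha_i,\beta_i]$ holds on all sets of size $n_i$. By (20) and a union bound, $\Pr(\mathcal E)\to1$. Draw $Q$ independent copies of $\Phi$, each conditioned on $\mathcal E$.

The remaining requirements have $j_i=t_i+n_0/Q$. For them, the inequality $x\ln(eK/x)\le x\ln(K/j_i)+j_i$, valid for $0<x\le j_i$, gives
$$\ln\binom K{t_i}+\frac1Q\ln\binom K{n_0}\le j_i\ln\frac K{j_i}+2j_i .$$
For a fixed $\mathcal T_0$, it suffices to check the unions of $\mathcal T_0$ with sets of size $t_i$. One copy therefore fails with probability at most
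$$2\sum_{i:\,j_i<n_i}\binom K{t_i}e^{-M(I_i-o(1))}\le\frac12\binom K{n_0}^{-1/Q}$$
for large $K$. The probability that all $Q$ copies fail for some $\mathcal T_0$ is at most $2^{-Q}<1$. Letting $\epsilon\to0$ proves Theorem 2.

*Corollary 1.* Put
$$\tau_*=\frac\delta{\operatorname{artanh}\delta},\qquad\alpha_*=\frac{1-\delta}{\tau_*},\qquad\beta_*=\frac{1+\delta}{\tau_*}.$$
The number $\tau_*$ is the logarithmic mean of $1-\delta$ and $1+\delta$. Hence $\alpha_*<1<\beta_*$ and $I(\alpha_*)=I(\beta_*)$. Averaging these two equal values shows that both are $E(\delta)$. For achievability, apply Theorem 2 with window $[\alpha_*,\beta_*]$ and multiply the matrices by $\sqrt{\tau_*}$.

For the converse, the construction of $\mathcal T_0$ above did not use normalization. So some matrix in the codebook has the block-RIP of order $\lfloor j\rfloor$ with constant $\delta$. Let $\tau\in[1-\delta,1+\delta]$ be its mean squared column norm, and divide it by $\sqrt\tau$.

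If $\tau\ge\tau_*$, Theorem 1(i) applies with $\beta=\beta_*$. If $\tau<\tau_*$, Theorem 1(ii) applies with $\alpha=\alpha_*$ and $\beta=(1+\delta)/(1-\delta)$. In both cases $M\,E(\delta)\ge(1-o(1))j\ln(K/\bar s)$. ∎

### E. Proof of Lemma 3

*Necessity.* Both signal classes are closed under scaling. If $\Phi\mathbf X\ne\Phi\mathbf X'$, scale the pair so that $\|\Phi(\mathbf X-\mathbf X')\|_F=2\eta$. The midpoint of the two images is a possible observation of either signal. Hence $\|\mathbf X-\mathbf X'\|_F\le(C_a+C_b)\eta$, which is (10). If the images coincide, the same bound holds at every scale and forces $\mathbf X=\mathbf X'$.

*Sufficiency.* Fix $\mathbf Y$. For each $a$ and each $\mathbf X\in\mathcal X_a$ with $\|\mathbf Y-\Phi\mathbf X\|_F\le\eta$, consider the closed ball of radius $C_a\eta$ about $\mathbf X$. Any common point of these balls is a valid output. By compactness, it suffices to treat finitely many of them.

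Let their centers be $\mathbf X_i$ and their radii $c_i\eta$, and put $\mathbf N_i=\mathbf Y-\Phi\mathbf X_i$. Let $\mathbf Z$ minimize the convex function
$$F(\mathbf Z)=\max_i\big(\|\mathbf Z-\mathbf X_i\|_F^2-c_i^2\eta^2\big).$$
The optimality condition gives $\mathbf Z=\sum_i\pi_i\mathbf X_i$ for a probability vector $\pi$ supported on the maximizing indices. By (10),
$$\begin{aligned}F(\mathbf Z)+\eta^2\sum_i\pi_ic_i^2&=\frac12\sum_{i,l}\pi_i\pi_l\|\mathbf X_i-\mathbf X_l\|_F^2\\&\le\frac12\sum_{i,l}\pi_i\pi_l\Big(c_ic_l+\frac{(c_i-c_l)^2}4\Big)\|\mathbf N_i-\mathbf N_l\|_F^2 .\end{aligned}$$

Put $\bar c=\sum_i\pi_ic_i$. The part containing $c_ic_l$ equals
$$\bar c\sum_i\pi_ic_i\|\mathbf N_i\|_F^2-\Big\|\sum_i\pi_ic_i\mathbf N_i\Big\|_F^2\le\bar c^{\,2}\eta^2 .$$
Since $\|\mathbf N_i-\mathbf N_l\|_F\le2\eta$, the other part is at most $\eta^2(\sum_i\pi_ic_i^2-\bar c^{\,2})$. Therefore $F(\mathbf Z)\le0$, and $\mathbf Z$ lies in every ball. ∎

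### F. Proof of Theorem 3

Let $k_1=\bar s-s_c$ and $k_2=\bar s-s_c'$. The differences $\mathbf X-\mathbf X'$ with $\mathbf X\in\mathcal X_a$ and $\mathbf X'\in\mathcal X_b$ are exactly the signals supported on sets in $\mathfrak S(\mathcal T_0;2\bar s,k_a+k_b)$. Indeed, given such a set, split its indices outside $\mathcal T_0$ into groups of sizes at most $k_a$ and $k_b$. Then distribute the remaining indices so that neither group exceeds $\bar s$.

By Lemma 3, a decoder exists if and only if, for each pair $(a,b)$, the selected matrix has the lower bound
$$\alpha_{ab}=\frac4{(C_a+C_b)^2}$$
on these sets. The three distinct pairs have effective orders $j(2s_c)$, $j(s_c+s_c')$ and $j(2s_c')$, all of which satisfy (2). Also $I(\alpha_{ab})=h\big((C_a+C_b)/2\big)$.

For the converse, the splitting above and the peak gain condition give the upper bound $2\beta$ on the same sets. The codebook therefore meets $(2\bar s,k_a+k_b,\alpha_{ab},2\beta)$. Theorem 2 gives each of the three lower bounds in (11).

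For achievability, apply Theorem 2 simultaneously to the three requirements $(2\bar s,k_a+k_b,\alpha_{ab},\beta)$. Since $I(\beta)\ge h(C')\ge I(\alpha_{ab})$, the number of measurements is (11). The selected matrix has peak gain at most $\beta$, and Lemma 3 provides the decoder. ∎
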